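\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{assum}{Assumption}[section]

\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\Id}{\mathrm{Id}}

\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\large\bf Sharp Step-Size Conditions for Incremental Proximal Point Algorithms with Fixed Point Constraints}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
A sum of nonsmooth convex functions is to be minimized over the common fixed points of firmly nonexpansive mappings on a real Hilbert space. Iiduka (2016) proved that all weak cluster points of a Halpern-type incremental proximal point algorithm are optimal, provided that the iterates are bounded and the step sizes satisfy five conditions. For proximal steps $\gamma_n=\gamma_0(n+1)^{-a}$ and anchoring weights $\alpha_n=\alpha_0(n+1)^{-b}$, these conditions read $a<b<1-a$. We prove the theorem under a strictly weaker hypothesis and find the exact range of exponents: the conclusion holds for all problems if and only if $a<b$ and either $b\leq1$ or $a<1/2$. When $a<b<1$, the boundedness assumption can be deleted. For the Krasnosel'ski\u\i-Mann-type algorithm, only one cluster point was known to be optimal. With constant relaxation, bounded iterates, and a convex sequence $(\gamma_n)$, we show that optimality of all cluster points is guaranteed if and only if $n\gamma_n^2\to\infty$. It is never guaranteed for square-summable steps. The counterexamples have a linear mapping, a Lipschitz objective function, and a unique solution.

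\section{Introduction}\label{sec:1}
Many constraint sets are hard to project onto but easy to describe as sets of fixed points. This leads to the problem
\begin{align}\label{eq:problem}
\text{minimize } \sum_{i=1}^I f^{(i)}(x) \text{ subject to } x\in\bigcap_{i=1}^I\Fix\left(T^{(i)}\right),
\end{align}
in which user $i$ of a network holds a convex function $f^{(i)}$ and a firmly nonexpansive mapping $T^{(i)}$ on a real Hilbert space $H$.

Iiduka \cite{iiduka} proposed two incremental algorithms for \eqref{eq:problem}. In both, user $i$ applies $T^{(i)}\circ\Prox_{\gamma_nf^{(i)}}$ to the point received from the preceding user. The {\em Halpern-type} algorithm then averages the result with a fixed anchor, which has weight $\alpha_n$. The {\em Krasnosel'ski\u\i-Mann-type} algorithm averages it with the received point. The main theorem \cite[Theorem 3.1]{iiduka} says that {\em every} weak sequential cluster point of the Halpern-type algorithm solves \eqref{eq:problem} if the iterates are bounded, $\alpha_n,\gamma_n\to0$, and
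\begin{align*}
&\text{(C1) }\sum_n\alpha_n=\infty,\quad
\text{(C2) }\frac1{\alpha_{n+1}}\left|\frac1{\gamma_{n+1}}-\frac1{\gamma_n}\right|\to0,\quad
\text{(C3) }\frac{|\alpha_{n+1}-\alpha_n|}{\alpha_{n+1}\gamma_{n+1}}\to0,\\
&\text{(C4) }\frac{|\gamma_{n+1}-\gamma_n|}{\alpha_{n+1}\gamma_{n+1}^2}\to0,\quad
\text{(C5) }\frac{\alpha_n}{\gamma_n}\to0.
\end{align*}
For the step sizes
\begin{align}\label{eq:power}
\gamma_n=\frac{\gamma_0}{(n+1)^a},\quad \alpha_n=\frac{\alpha_0}{(n+1)^b}\qquad(a,b,\gamma_0>0,\ \alpha_0\in(0,1]),
\end{align}
these conditions amount to $a<b<1-a$. For the Krasnosel'ski\u\i-Mann-type algorithm, \cite[Theorem 4.1]{iiduka} gives only {\em one} optimal cluster point. As is stressed in \cite{iiduka}, such a statement does not tell the users which cluster point to accept.

Related results that cover all cluster points rely on additional hypotheses or on averaging. The subgradient methods of \cite{iiduka_mp} converge if an objective function is strongly convex, or strictly convex in finite dimension. The hierarchical minimization results of Cabot \cite{cabot} and Solodov \cite{solodov} are finite-dimensional. For hierarchical fixed point problems, an estimate of the form $\|x_{n+1}-x_n\|=o(\gamma_n)$ is either assumed \cite{moudafi} or derived from conditions resembling (C1)--(C5) \cite{cmmy}. Another line of work imposes a geometric condition on the constraint that goes back to Attouch and Czarnecki \cite{ac}. The closest recent paper is that of Bo\c{t}, Chenchene, and Hulett \cite{bch}, on an accelerated method for convex minimization over the zeros of a monotone operator. They obtain optimal cluster points for an ergodic sequence, and weak convergence of the iterates under a condition of Attouch--Czarnecki type (see also \cite{bcch}). They also report that an earlier analysis of first-order dynamics, under geometric conditions, is limited to exponents below $1/2$.

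This paper asks which step sizes make all weak cluster points of the iterates themselves optimal, with no geometric condition and no strict convexity. There are three contributions.

(I) The main theorem of \cite{iiduka} is proved under a hypothesis strictly weaker than (C1)--(C5) (Theorem \ref{thm:main}). For \eqref{eq:power}, its conclusion holds for all problems {\em if and only if}
\begin{align}\label{eq:region}
a<b\quad\text{and}\quad\left(b\leq1\ \text{ or }\ a<\tfrac12\right)
\end{align}
(Theorem \ref{thm:region}). For $a\in[1/2,1)$, the critical order of $\alpha_n$ is $1/(n\log n)$, so (C1) and (C5) alone do not suffice (Corollary \ref{cor:log}).

(II) For $a<b<1$, a range that contains all exponents allowed in \cite{iiduka}, the boundedness assumption is removed (Theorem \ref{thm:unbounded}).

(III) For the Krasnosel'ski\u\i-Mann-type algorithm with constant relaxation and a convex sequence $(\gamma_n)$, ``one cluster point'' can be replaced by ``every cluster point'' {\em if and only if} $n\gamma_n^2\to\infty$. The replacement is impossible for every square-summable sequence, including $\gamma_n=1/(n+1)$ (Theorem \ref{thm:KM}).

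The proof of Theorem \ref{thm:main} does not establish $\|x_{n+1}-x_n\|=o(\gamma_n)$. It shows only that the iterates hardly move during $1/\gamma_n$ consecutive iterations. To this end, the sequence is compared with a delayed copy of itself. The error caused by the change of step size is a difference of objective values and can be summed by parts. The same device appears in the energy functions of \cite{bch}, which contain the product of an increment of the regularization parameter and an objective gap.

Section \ref{sec:2} fixes the setting. Sections \ref{sec:3} and \ref{sec:4} treat the two algorithms. Section \ref{sec:5} constructs the examples behind the ``only if'' statements, and Section \ref{sec:6} lists what remains open.

\section{Mathematical Preliminaries}\label{sec:2}
Throughout, $H$ is a real Hilbert space and $\mathbb N=\{0,1,2,\ldots\}$. A {\em weak cluster point} of a sequence is the weak limit of one of its subsequences. We write $r_+:=\max\{r,0\}$.

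\subsection{Nonexpansive mappings and proximity operators}
A mapping $T\colon H\to H$ is {\em firmly nonexpansive} if, for all $x,y\in H$,
\[
\|T(x)-T(y)\|^2+\|(x-T(x))-(y-T(y))\|^2\leq\|x-y\|^2,
\]
or equivalently $\|T(x)-T(y)\|^2\leq\langle T(x)-T(y),x-y\rangle$. This class is closed under convex combinations. It contains the projection $P_C$ onto a nonempty closed convex set $C$, and $(\Id+S)/2$ for every nonexpansive $S$. The point $\Prox_\varphi(x)$ is the minimizer of $\varphi+\frac12\|\cdot-x\|^2$. We use the following standard facts.

\begin{prop}[{see \cite{bc}}]\label{prop:facts}
Let $\varphi\colon H\to\mathbb R$ be continuous and convex.
\begin{enumerate}
\item[{\em(i)}] For $\gamma\geq0$, $\Prox_{\gamma\varphi}$ is firmly nonexpansive, and $y=\Prox_{\gamma\varphi}(x)$ if and only if $x-y\in\gamma\partial\varphi(y)$.
\item[{\em(ii)}] The function $\varphi$ is weakly lower semicontinuous and has a subgradient at every point, hence a continuous affine minorant. If it is bounded on bounded sets, it is Lipschitz on bounded sets.
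\item[{\em(iii)}] For finitely many continuous convex functions, the subdifferential of the sum is the sum of the subdifferentials. The subdifferential of the maximum is the convex hull of the subdifferentials of the active functions.
\item[{\em(iv)}] If $T$ is nonexpansive, $y_k\rightharpoonup y$, and $y_k-T(y_k)\to0$, then $y\in\Fix(T)$.
\end{enumerate}
\end{prop}

\subsection{The optimization problem}
Let $\mathcal I:=\{1,\ldots,I\}$.

\begin{prob}\label{prob}
Suppose that
\begin{enumerate}
\item[{\em(A1)}] each $T^{(i)}\colon H\to H$ is firmly nonexpansive, and $X:=\bigcap_{i\in\mathcal I}\Fix(T^{(i)})\neq\emptyset$;
\item[{\em(A2)}] each $f^{(i)}\colon H\to\mathbb R$ is continuous and convex.
\end{enumerate}
Minimize $f:=\sum_{i\in\mathcal I}f^{(i)}$ over $X$.
\end{prob}

The solution set is denoted by $X^\star$. We assume neither that $X^\star\neq\emptyset$ nor that the $f^{(i)}$ are bounded on bounded sets.

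\section{Halpern-type Incremental Proximal Point Algorithm}\label{sec:3}
In the whole paper, the parameters satisfy
\[
t\in[0,1),\qquad \alpha_n\in[0,1],\qquad \gamma_n>0,\qquad \gamma_n\to0,
\]
and we put $\tau:=1-t$ and $\delta_n:=\gamma_n-\gamma_{n+1}$. The parameter $t$ lets one analysis cover both algorithms of \cite{iiduka}.

\begin{algo}\label{algo:H}
\text{ }
\begin{enumerate}
\item[Step 0.] Choose $x_0\in H$. For $i\in\mathcal I$, choose an anchor $x^{(i)}\in H$ and a closed convex set $X^{(i)}\supset X$. Set $n:=0$.
\item[Step 1.] Put $x_n^{(0)}:=x_n$ and compute, for $i=1,\ldots,I$,
\begin{align*}
y_n^{(i)}&:=\Prox_{\gamma_nf^{(i)}}\left(x_n^{(i-1)}\right),&
z_n^{(i)}&:=tx_n^{(i-1)}+\tau T^{(i)}\left(y_n^{(i)}\right),\\
w_n^{(i)}&:=\alpha_nx^{(i)}+(1-\alpha_n)z_n^{(i)},&
x_n^{(i)}&:=P_{X^{(i)}}\left(w_n^{(i)}\right).
\end{align*}
\item[Step 2.] Put $x_{n+1}:=x_n^{(I)}$, increase $n$ by one, and go to Step 1.
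\end{enumerate}
\end{algo}

For $t=0$ and $X^{(i)}=H$, this is \cite[Algorithm 3.1]{iiduka}. For $t=0$ and bounded $X^{(i)}$, it is the projected variant \cite[(3.1)]{iiduka}. Conditions (C1)--(C5) are replaced by the following assumption.

\begin{assum}\label{assum:step}
We have $\alpha_n/\gamma_n\to0$. For all large $N$, there is an integer $m_N\in[0,N]$ such that $\gamma_k\geq\gamma_N/2$ for $m_N\leq k\leq N$ and, as $N\to\infty$,
\begin{align*}
&\text{\em(S1)}\quad \sum_{k=m_N}^N\left(\alpha_k+\gamma_N^2\right)\to\infty,\\
&\text{\em(S2)}\quad V_N:=|\delta_{m_N}|+\sum_{k=m_N}^{N-1}|\delta_{k+1}-\delta_k|=o\left(\gamma_N^2\right),\\
&\text{\em(S3)}\quad U_N:=\sum_{k=m_N}^{N-1}|\alpha_{k+1}-\alpha_k|=o(\gamma_N).
\end{align*}
\end{assum}

The two terms in (S1) reflect two sources of damping, the anchor and firm nonexpansivity. Either one is enough. We call $(\gamma_n)$ {\em convex} if $(\delta_n)$ is nonincreasing. Since $\delta_n\to0$, a convex $(\gamma_n)$ is nonincreasing. If $(\gamma_n)$ is convex and $(\alpha_n)$ is nonincreasing, then
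\begin{align}\label{eq:convex}
V_N\leq2\delta_{m_N},\qquad U_N\leq\alpha_{m_N}.
\end{align}

\begin{assum}\label{assum:bdd}
The sequence $(x_n)_{n\in\mathbb N}$ is bounded.
\end{assum}

This holds automatically in the projected variant. It also follows from the boundedness of the $(y_n^{(i)})_{n\in\mathbb N}$, which is assumed in \cite{iiduka}: for $x\in X$, one then has $\|x_n^{(i)}-x\|\leq t\|x_n^{(i-1)}-x\|+O(1)$.

\begin{thm}\label{thm:main}
Suppose that {\em(A1)}, {\em(A2)}, and Assumptions \ref{assum:step} and \ref{assum:bdd} hold. Then every weak cluster point of $(x_n^{(i)})_{n\in\mathbb N}$ $(i\in\mathcal I)$ lies in $X^\star$. In particular, if the solution is unique, these sequences converge weakly to it. If the $f^{(i)}$ are bounded on bounded sets, then also $f(x_n)\to\min_Xf$.
\end{thm}

Theorem \ref{thm:main} contains \cite[Theorem 3.1]{iiduka}, by the next proposition.

\begin{prop}\label{prop:contains}
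If $\alpha_n>0$ for all $n$, then {\em(C1)}, {\em(C2)}, {\em(C3)}, and {\em(C5)} imply Assumption \ref{assum:step}.
\end{prop}

When the anchor is strong enough, Assumption \ref{assum:bdd} is not needed.

\begin{thm}\label{thm:unbounded}
Suppose that {\em(A1)} and {\em(A2)} hold and that the step sizes are \eqref{eq:power} with $a<b<1$. Then
\[
\|x_{n+1}-x_n\|=O\left(\gamma_n\,n^{-(1-b)/2}\right),
\]
and every weak cluster point of $(x_n^{(i)})_{n\in\mathbb N}$ $(i\in\mathcal I)$ lies in $X^\star$, whether or not the sequence is bounded. In particular, $X^\star=\emptyset$ implies $\|x_n\|\to\infty$.
\end{thm}

Call the parameters $t,(\alpha_n),(\gamma_n)$ {\em admissible} if the following holds for every $H$, every instance of Problem \ref{prob}, and every choice in Step 0: whenever $(x_n)$ is bounded, all weak cluster points of $(x_n^{(i)})_{n\in\mathbb N}$ $(i\in\mathcal I)$ lie in $X^\star$. Thus \cite[Theorem 3.1]{iiduka} concerns admissibility for $t=0$. The next two results hold for every $t\in[0,1)$.

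\begin{thm}\label{thm:region}
The step sizes \eqref{eq:power} are admissible if and only if \eqref{eq:region} holds.
\end{thm}

\begin{cor}\label{cor:log}
Let $\gamma_n=\gamma_0(n+1)^{-a}$ with $a\in[1/2,1)$, and let $(\alpha_n)$ be nonincreasing with $\alpha_n=O(1/n)$. The parameters are admissible if $\alpha_nn\log n\to\infty$. They are not admissible if $\alpha_nn\log n\to0$.
\end{cor}

For example, weights of order $1/(n\log n\log\log n)$ satisfy (C1) and (C5) but are not admissible with these $\gamma_n$.

\subsection{Proof of Theorem \ref{thm:main}}
The letter $C$ denotes positive constants that may change from line to line. They may depend on the data and on a chosen point $x\in X$, but not on $n$, $N$, $h$, or $K$. Put
\begin{align*}
F_n&:=\sum_{i\in\mathcal I}f^{(i)}\left(y_n^{(i)}\right),\\
\rho_n&:=\sum_{i\in\mathcal I}\left(\tau\|x_n^{(i-1)}-y_n^{(i)}\|^2+\tau\|y_n^{(i)}-T^{(i)}(y_n^{(i)})\|^2+\|w_n^{(i)}-x_n^{(i)}\|^2\right).
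\end{align*}
Given an integer delay $h\geq1$, put
\[
d_n^{(i)}:=x_{n+h}^{(i)}-x_n^{(i)},\qquad d_n:=x_{n+h}-x_n,
\]
so that $d_n^{(0)}=d_n$ and $d_n^{(I)}=d_{n+1}$. The first two lemmas use neither Assumption \ref{assum:step} nor Assumption \ref{assum:bdd}. Part (ii) of the first is essentially the basic inequality of \cite{iiduka}.

\begin{lem}\label{lem:step}
Let $x\in X$, $n\in\mathbb N$, and $i\in\mathcal I$.
\begin{enumerate}
\item[{\em(i)}] Both $\|y_n^{(i)}-x\|$ and $\|z_n^{(i)}-x\|$ are at most $\|x_n^{(i-1)}-x\|+C\gamma_n$, and
\[
\|x_n^{(i)}-x\|\leq(1-\alpha_n)\|x_n^{(i-1)}-x\|+C(\alpha_n+\gamma_n).
\]
\item[{\em(ii)}] $\rho_n+2\tau\gamma_n(F_n-f(x))\leq\|x_n-x\|^2-\|x_{n+1}-x\|^2+C\alpha_n$.
\item[{\em(iii)}] There is $q\in H$ with $\|d_n^{(i)}-q\|\leq|\alpha_n-\alpha_{n+h}|\,\|x^{(i)}-z_{n+h}^{(i)}\|$ and
\begin{multline*}
(1+2\alpha_n)\|q\|^2+\tfrac13\|q-d_n^{(i-1)}\|^2\\
\leq\|d_n^{(i-1)}\|^2+2\tau(\gamma_n-\gamma_{n+h})\left(f^{(i)}(y_{n+h}^{(i)})-f^{(i)}(y_n^{(i)})\right).
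\end{multline*}
\end{enumerate}
\end{lem}

\begin{proof}
Write $\varphi=f^{(i)}$ and $T=T^{(i)}$.

(i) For $g\in\partial\varphi(x)$, we have $x=\Prox_{\gamma_n\varphi}(x+\gamma_ng)$. This gives the bound for $y_n^{(i)}$. The other bounds follow because $T$ and $P_{X^{(i)}}$ are nonexpansive and fix $x$.

(ii) Let $p,p'\in H$, $\gamma,\gamma'\geq0$, $y=\Prox_{\gamma\varphi}(p)$, and $y'=\Prox_{\gamma'\varphi}(p')$. Put
\[
D=p'-p,\quad E=y'-y,\quad G=T(y')-T(y),\quad Z=tD+\tau G.
\]
Add the subgradient inequalities
\[
\langle p-y,y'-y\rangle\leq\gamma(\varphi(y')-\varphi(y)),\qquad
\langle p'-y',y-y'\rangle\leq\gamma'(\varphi(y)-\varphi(y')).
\]
The result is
\[
\|E\|^2+\|E-D\|^2-\|D\|^2=2\langle E-D,E\rangle\leq2(\gamma-\gamma')(\varphi(y')-\varphi(y)).
\]
Since $\|G\|^2+\|G-E\|^2\leq\|E\|^2$ and $\|Z\|^2\leq t\|D\|^2+\tau\|G\|^2$, we obtain
\begin{align}\label{eq:two}
\|Z\|^2+\tau\left(\|E-D\|^2+\|G-E\|^2\right)\leq\|D\|^2+2\tau(\gamma-\gamma')(\varphi(y')-\varphi(y)).
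\end{align}
Take $(p,\gamma)=(x_n^{(i-1)},\gamma_n)$ and $(p',\gamma')=(x,0)$, so that $Z=x-z_n^{(i)}$. Combine \eqref{eq:two} with
\[
\|x_n^{(i)}-x\|^2+\|w_n^{(i)}-x_n^{(i)}\|^2\leq\|w_n^{(i)}-x\|^2\leq\alpha_n\|x^{(i)}-x\|^2+\|z_n^{(i)}-x\|^2
\]
and sum over $i$.

(iii) Take $(p,\gamma)=(x_n^{(i-1)},\gamma_n)$ and $(p',\gamma')=(x_{n+h}^{(i-1)},\gamma_{n+h})$ in \eqref{eq:two}. Then $D=d_n^{(i-1)}$ and $Z=z_{n+h}^{(i)}-z_n^{(i)}$. Let
\[
q:=P_{X^{(i)}}\left(\alpha_nx^{(i)}+(1-\alpha_n)z_{n+h}^{(i)}\right)-x_n^{(i)}.
\]
The bound on $\|d_n^{(i)}-q\|$ holds because the projection is nonexpansive. Its firm nonexpansivity gives $\|q\|^2\leq(1-\alpha_n)\langle q,Z\rangle$, and hence $\langle q,Z\rangle\geq(1+\alpha_n)\|q\|^2$. Equivalently,
\[
(1+2\alpha_n)\|q\|^2+\|q-Z\|^2\leq\|Z\|^2.
\]
Moreover, $Z-D=\tau(G-D)$, so
\[
\tfrac13\|q-D\|^2\leq\|q-Z\|^2+\tfrac12\|Z-D\|^2\leq\|q-Z\|^2+\tau\left(\|E-D\|^2+\|G-E\|^2\right).
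\]
These two inequalities and \eqref{eq:two} prove (iii).
\end{proof}

\begin{lem}\label{lem:cluster}
Suppose that $\alpha_n\to0$ and $\|x_{n+1}-x_n\|\to0$.
\begin{enumerate}
\item[{\em(i)}] Let $k_j\to\infty$ and $x_{k_j}\rightharpoonup x^*$. Then $x_{k_j}^{(i)}-x_{k_j}\to0$ and $y_{k_j}^{(i)}-x_{k_j}\to0$ for all $i$. Moreover, $x^*\in X$ and $f(x^*)\leq\liminf_jF_{k_j}$.
\item[{\em(ii)}] Every weak cluster point of $(x_n^{(i)})_{n\in\mathbb N}$ is a weak cluster point of $(x_n)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) By Lemma \ref{lem:step}(i), all points computed in the iterations $k_j$ lie in a bounded set. So $(F_{k_j})$ is bounded below, and Lemma \ref{lem:step}(ii) gives $\rho_{k_j}\to0$. As $\alpha_n\to0$, the diameter of the set of points computed in iteration $k_j$ tends to zero. Thus $y_{k_j}^{(i)}\rightharpoonup x^*$ and $y_{k_j}^{(i)}-T^{(i)}(y_{k_j}^{(i)})\to0$. Now apply Proposition \ref{prop:facts}(ii) and (iv).

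(ii) If $x_{k_j}^{(i)}\rightharpoonup x^*$, then $(x_{k_j+1})$ is bounded by Lemma \ref{lem:step}(i), and hence so is $(x_{k_j})$. By (i), any weakly convergent subsequence of $(x_{k_j})$ has limit $x^*$.
\end{proof}

The next lemma is the main step. Put $h_N:=\lfloor1/\gamma_N\rfloor$.

\begin{lem}\label{lem:window}
Under Assumptions \ref{assum:step} and \ref{assum:bdd}, we have $h_N=o(N-m_N)$ and
\[
\lim_{N\to\infty}\ \max_{1\leq h\leq h_N}\|x_N-x_{N-h}\|=0.
\]
\end{lem}

\begin{proof}
Write $m=m_N$. By (S3),
\begin{align}\label{eq:alpha}
\max_{m\leq k\leq N}\alpha_k\leq\alpha_N+U_N=o(\gamma_N).
\end{align}
So the summands in (S1) are uniformly $o(\gamma_N)$. It follows that $(N-m)\gamma_N\to\infty$, which is the first claim. It also follows that the last $h_N+1$ summands contribute $o(1)$. Hence
\begin{align}\label{eq:AB}
A_N+B_N\to\infty,\quad\text{where }A_N:=\sum_{k=m}^{N-h_N-1}\alpha_k,\quad B_N:=(N-h_N-m)\gamma_N^2.
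\end{align}
Let $N$ be large and $1\leq h\leq h_N$. All estimates below are uniform in $h$. By Lemma \ref{lem:step}(i), all points computed by the algorithm lie in a bounded set. In particular, $\underline F:=\inf_kF_k$ is finite.

{\em Step 1: sums of objective values.} For $m\leq n\leq N-h$, put $S_n:=\sum_{k=n}^{n+h-1}F_k$. We have $|\delta_k|\leq V_N$ for $m\leq k\leq N$. So the numbers $\gamma_n,\ldots,\gamma_{n+h-1}$ differ by at most $h_NV_N=o(\gamma_N)$. They are at least $\gamma_N/2$, and therefore their ratios are at most $2$. Summing Lemma \ref{lem:step}(ii) and using \eqref{eq:alpha} gives
\[
\sum_{k=n}^{n+h-1}\gamma_k(F_k-\underline F)\leq C+C\sum_{k=n}^{n+h-1}\gamma_k.
\]
The terms on the left are nonnegative. Dividing by the smallest $\gamma_k$ yields $0\leq S_n-h\underline F\leq C/\gamma_N+Ch$. Hence
\begin{align}\label{eq:S}
|S_n|\leq C/\gamma_N.
\end{align}

{\em Step 2: $\|d_n\|$ is almost nonincreasing.} By boundedness, replacing $q$ by $d_n^{(i)}$ in Lemma \ref{lem:step}(iii) costs at most $C|\alpha_n-\alpha_{n+h}|$. Sum over $i$ and use $\|d_{n+1}-d_n\|^2\leq I\sum_i\|d_n^{(i)}-d_n^{(i-1)}\|^2$. For $m\leq n<N-h$, this gives
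\begin{multline}\label{eq:rec}
(1+2\alpha_n)\|d_{n+1}\|^2+\frac1{3I}\|d_{n+1}-d_n\|^2\\
\leq\|d_n\|^2+2\tau g_n(S_{n+1}-S_n)+C|\alpha_n-\alpha_{n+h}|,
\end{multline}
where $g_n:=\gamma_n-\gamma_{n+h}=\delta_n+\cdots+\delta_{n+h-1}$. On this range of $n$, both $\max|g_n|$ and the total variation of $(g_n)$ are at most $hV_N$. For $m\leq p<r\leq N-h$, summation by parts and \eqref{eq:S} give
\[
\sum_{n=p}^{r-1}g_n(S_{n+1}-S_n)=g_{r-1}S_r-g_pS_p+\sum_{n=p+1}^{r-1}(g_{n-1}-g_n)S_n\leq\frac{CV_N}{\gamma_N^2}.
\]
Also, $\sum_{n=p}^{r-1}|\alpha_n-\alpha_{n+h}|\leq hU_N\leq U_N/\gamma_N$. By (S2) and (S3), there are $\epsilon_N\to0$ such that, for $m\leq p\leq r\leq N-h$,
\begin{align}\label{eq:mono}
\|d_r\|^2+\sum_{n=p}^{r-1}\left(2\alpha_n\|d_{n+1}\|^2+\frac1{3I}\|d_{n+1}-d_n\|^2\right)\leq\|d_p\|^2+\epsilon_N.
\end{align}
Let $\mu:=\min_{m\leq n\leq N-h}\|d_n\|$. Then $\|x_N-x_{N-h}\|^2\leq\mu^2+\epsilon_N$, so it suffices to show that $\mu\to0$ uniformly in $h$.

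{\em Step 3: two bounds on $\mu$.} Taking $p=m$ and $r=N-h_N$ in \eqref{eq:mono} gives
\begin{align}\label{eq:diss}
A_N\mu^2\leq C,\qquad\sum_{n=m}^{N-h_N-1}\|d_{n+1}-d_n\|^2\leq C.
\end{align}
Fix an integer $K\geq1$. For large $N$, we have $N-h_N-m\geq Kh_N$. The index set of the last sum then contains at least $(N-h_N-m)/(2Kh)$ disjoint blocks of $Kh$ consecutive integers. On one of them, starting at $p$ say, the sum is at most $CKh/(N-h_N-m)$. By the Cauchy--Schwarz inequality, every $n$ in this block satisfies
\[
\|d_n-d_p\|^2\leq\frac{CK^2h^2}{N-h_N-m}\leq\frac{CK^2}{B_N}.
\]
On the other hand, $\sum_{j=0}^{K-1}d_{p+jh}=x_{p+Kh}-x_p$ has norm at most $C$. Therefore $\mu\leq\|d_p\|\leq C/K+CK/\sqrt{B_N}$. Together with the first inequality in \eqref{eq:diss}, this gives
\[
\mu\leq\frac CK+\frac{CK}{\sqrt{\max\{A_N,B_N\}}}.
\]
Let $N\to\infty$, using \eqref{eq:AB}, and then let $K\to\infty$.
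\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:window} with $h=1$ shows that Lemma \ref{lem:cluster} applies. Let $k(N)$ minimize $F_k$ over $N-h_N\leq k<N$. By Lemma \ref{lem:window}, $k(N)\to\infty$ and $x_{k(N)}-x_N\to0$. For $x\in X$, Lemma \ref{lem:step}(ii), Lemma \ref{lem:window}, and \eqref{eq:alpha} give
\[
2\tau\left(F_{k(N)}-f(x)\right)\sum_{k=N-h_N}^{N-1}\gamma_k\leq C\|x_N-x_{N-h_N}\|+C\sum_{k=N-h_N}^{N-1}\alpha_k\to0.
\]
The sum on the left is at least $h_N\gamma_N/2$, which tends to $1/2$. So $\limsup_NF_{k(N)}\leq f(x)$.

Now let $x_{N_j}\rightharpoonup x^*$. Then $x_{k(N_j)}\rightharpoonup x^*$, and Lemma \ref{lem:cluster}(i) gives $x^*\in X$ and
\[
f(x^*)\leq\liminf_jF_{k(N_j)}\leq\limsup_jF_{k(N_j)}\leq f(x)\qquad(x\in X).
\]
Thus $x^*\in X^\star$ and $F_{k(N_j)}\to\min_Xf$. Lemma \ref{lem:cluster}(ii) extends the conclusion to the sequences $(x_n^{(i)})_{n\in\mathbb N}$.

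Finally, suppose that the $f^{(i)}$ are bounded, hence Lipschitz, on bounded sets. Since $y_{k(N_j)}^{(i)}-x_{N_j}\to0$, we get $f(x_{N_j})\to\min_Xf$. Every subsequence of $(x_n)$ has a weakly convergent subsequence, so $f(x_n)\to\min_Xf$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:unbounded}}
Take $h=1$, so that $d_n=x_{n+1}-x_n$. Fix $x\in X$ and put
\[
R_n:=\frac{\gamma_n}{\alpha_n},\qquad\omega_n:=\frac1{(n+1)\alpha_n},\qquad\beta_n:=\omega_n\gamma_n^2.
\]
Since $a<b<1$, the sequence $(R_n)$ is increasing and $\omega_n\to0$. Lemma \ref{lem:step}(i) gives
\[
\|x_{n+1}-x\|\leq(1-\alpha_n)\|x_n-x\|+C\alpha_nR_n.
\]
By induction, $\|x_n-x\|\leq CR_n$. So all points computed in iteration $n$ have norm $O(R_n)$, and the affine minorants give $F_n\geq-CR_n$. Lemma \ref{lem:step}(ii) gives
\begin{align}\label{eq:gap}
2\tau\gamma_n(F_n-f(x))\leq2\|x_n-x\|\,\|d_n\|+C\alpha_n.
\end{align}
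Hence $|F_n|\leq CR_n(1+\|d_n\|/\gamma_n)$. As $0\leq\delta_n\leq C\gamma_n/(n+1)$, it follows that
\begin{align}\label{eq:dF}
\delta_n|F_n|\leq C\omega_n\left(\gamma_n^2+\gamma_n\|d_n\|\right)\leq C\beta_n+C\omega_n\|d_n\|^2.
\end{align}
Define $E_n:=\|d_n\|^2-2\tau\delta_nF_n$. By \eqref{eq:dF}, for large $n$,
\begin{align}\label{eq:E}
\tfrac12\|d_n\|^2-C\beta_n\leq E_n\leq2\|d_n\|^2+C\beta_n.
\end{align}

In Lemma \ref{lem:step}(iii), we now have $\|d_n^{(i)}-q\|\leq C\alpha_nR_n/(n+1)=C\alpha_n\omega_n\gamma_n$. Young's inequality gives
\[
\|d_n^{(i)}\|^2\leq(1+\alpha_n/2)\|q\|^2+(1+2/\alpha_n)\|d_n^{(i)}-q\|^2.
\]
Since $(1+\alpha_n)(1+\alpha_n/2)\leq1+2\alpha_n$, we get $(1+\alpha_n)\|d_n^{(i)}\|^2\leq(1+2\alpha_n)\|q\|^2+C\alpha_n\beta_n$. Summing Lemma \ref{lem:step}(iii) over $i$ therefore yields
\[
(1+\alpha_n)\|d_{n+1}\|^2\leq\|d_n\|^2+2\tau\delta_n(F_{n+1}-F_n)+C\alpha_n\beta_n,
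\]
that is,
\[
E_{n+1}+\alpha_n\|d_{n+1}\|^2\leq E_n+2\tau(\delta_n-\delta_{n+1})F_{n+1}+C\alpha_n\beta_n.
\]
Here $0\leq\delta_n-\delta_{n+1}\leq C\delta_{n+1}/(n+1)\leq C\alpha_n\delta_{n+1}$. By \eqref{eq:dF}, the middle term on the right is at most $\frac12\alpha_n\|d_{n+1}\|^2+C\alpha_n\beta_n$ for large $n$. We now use \eqref{eq:E} and the relation $\beta_n/\beta_{n+1}=1+O(1/n)=1+o(\alpha_n)$. They give $C_0$ and $n_0$ such that, for $n\geq n_0$,
\[
\left(1+\frac{\alpha_n}4\right)E_{n+1}\leq E_n+C_0\alpha_n\beta_n,\qquad\beta_n\leq\left(1+\frac{\alpha_n}8\right)\beta_{n+1}.
\]
Choose $C_1\geq16C_0$ with $E_{n_0}\leq C_1\beta_{n_0}$. Because $(1+\alpha_n/16)(1+\alpha_n/8)\leq1+\alpha_n/4$, induction gives $E_n\leq C_1\beta_n$ for all $n\geq n_0$. By \eqref{eq:E}, $\|d_n\|^2=O(\omega_n\gamma_n^2)$. This is the stated rate.

Let $x_{k_j}\rightharpoonup x^*$. This subsequence is bounded, so \eqref{eq:gap} gives $\limsup_jF_{k_j}\leq f(x)$ for every $x\in X$. Lemma \ref{lem:cluster} shows that $x^*\in X^\star$, and that the same holds for the weak cluster points of $(x_n^{(i)})_{n\in\mathbb N}$. If $X^\star=\emptyset$, then $(x_n)$ can have no bounded subsequence.
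\qed

\subsection{Proofs of Proposition \ref{prop:contains}, Theorem \ref{thm:region}, and Corollary \ref{cor:log}}
\begin{proof}[Proof of Proposition \ref{prop:contains}]
By (C2) and (C3),
\[
\chi_m:=\sup_{k\geq m}\frac1{\alpha_{k+1}}\max\left\{\left|\frac1{\gamma_{k+1}}-\frac1{\gamma_k}\right|,\frac{|\alpha_{k+1}-\alpha_k|}{\gamma_{k+1}}\right\}\to0.
\]
For an integer $K\geq1$ and large $N$, let $m(K,N)$ be the largest $m$ with $\sum_{k=m}^N\alpha_k\geq K$. This sum is then at most $K+1$. By (C1), $m(K,N)\to\infty$ as $N\to\infty$. Let $K_N\to\infty$ so slowly that $m_N:=m(K_N,N)$ is defined and $\chi_{m_N}K_N\to0$. Then (S1) holds, and
\[
\sum_{k=m_N}^N\left|\frac1{\gamma_{k+1}}-\frac1{\gamma_k}\right|\leq\chi_{m_N}(K_N+2)\to0.
\]
Hence, for large $N$, we have $\gamma_N/2\leq\gamma_k\leq2\gamma_N$ for $m_N\leq k\leq N+1$. It follows that $V_N\leq3\sum_{k=m_N}^N|\delta_k|=o(\gamma_N^2)$ and $U_N\leq2\gamma_N\chi_{m_N}(K_N+1)=o(\gamma_N)$.
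\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:region}]
Assume \eqref{eq:region}. Then $a<1$. Take $m_N=\lfloor N/\log N\rfloor$. If $b\leq1$, then $\sum_{k=m_N}^N\alpha_k\geq\alpha_0\log\log N-o(1)$. If $a<1/2$, then $(N-m_N)\gamma_N^2\to\infty$. So (S1) holds. By \eqref{eq:convex},
\[
V_N=O(m_N^{-1-a})=o(N^{-2a}),\qquad U_N=O(m_N^{-b})=o(N^{-a}).
\]
Thus Theorem \ref{thm:main} applies.

Suppose that \eqref{eq:region} fails. If $b\leq a$ or $a>1$, use Proposition \ref{prop:easy} below. Otherwise $b>1$ and $1/2\leq a\leq1$, and Theorem \ref{thm:counter}(a) below applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:log}]
Choose $r$ with $2a/(1+a)<r<1$, so that $r>a$, and put $m_N=\lfloor N^r\rfloor$. Since $\sum_{k=m_N}^N1/(k\log k)\to\log(1/r)>0$, the condition $\alpha_nn\log n\to\infty$ implies (S1). By \eqref{eq:convex}, $V_N=O(N^{-r(1+a)})=o(\gamma_N^2)$ and $U_N=O(N^{-r})=o(\gamma_N)$. So the first statement follows from Theorem \ref{thm:main}. The second is Theorem \ref{thm:counter}(b).
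\end{proof}

\section{Krasnosel'ski\u\i-Mann-type Incremental Proximal Point Algorithm}\label{sec:4}
We now remove the anchors.

\begin{algo}\label{algo:KM}
Run Algorithm \ref{algo:H} with $\alpha_n=0$ for all $n$, so that Step 1 becomes
\[
x_n^{(i)}:=P_{X^{(i)}}\left[tx_n^{(i-1)}+(1-t)T^{(i)}\left(\Prox_{\gamma_nf^{(i)}}\left(x_n^{(i-1)}\right)\right)\right]\qquad(i=1,\ldots,I).
\]
\end{algo}

For $t\in(0,1)$ and $X^{(i)}=H$, this is \cite[Algorithm 4.1]{iiduka} with a constant relaxation parameter, the choice used in the experiments of that paper. The step sizes proposed there are $\gamma_n=(n+1)^{-a}$ with $a\in(0,1]$. The next theorem shows that they guarantee optimality of all weak cluster points exactly when $a<1/2$.

\begin{thm}\label{thm:KM}
Consider Algorithm \ref{algo:KM} with any $t\in[0,1)$.
\begin{enumerate}
\item[{\em(i)}] If $(\gamma_n)$ is convex, the parameters are admissible if and only if $n\gamma_n^2\to\infty$. In that case, all conclusions of Theorem \ref{thm:main} hold whenever $(x_n)$ is bounded.
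\item[{\em(ii)}] If $\sum_n\gamma_n^2<\infty$, the parameters are not admissible.
\end{enumerate}
\end{thm}

\subsection{Proof of Theorem \ref{thm:KM}}
Let $(\gamma_n)$ be convex with $n\gamma_n^2\to\infty$, and take $m_N=\lfloor N/2\rfloor$. Conditions (S1) and (S3) are immediate. Convexity gives $(m+1)\delta_m\leq\delta_0+\cdots+\delta_m\leq\gamma_0$. By \eqref{eq:convex}, $V_N\leq4\gamma_0/N=o(\gamma_N^2)$. So Theorem \ref{thm:main} applies.

For the negative statements, Proposition \ref{prop:easy} lets us assume that $\sum_n\gamma_n=\infty$. The quantity $n^{-1/2}\sum_{k=n}^{2n-1}\gamma_k$ is at most $\sqrt n\,\gamma_n$ if $(\gamma_n)$ is nonincreasing, and it is always at most $(\sum_k\gamma_k^2)^{1/2}$. Its lower limit is thus finite in (ii), and in (i) when $n\gamma_n^2\not\to\infty$. Theorem \ref{thm:counter}(a) completes the proof.
\qed

\section{Examples Showing Sharpness}\label{sec:5}
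All examples have $I=1$ and $X^{(1)}=H$, and $t\in[0,1)$ is arbitrary. We drop the user index from $T^{(1)}$, $f^{(1)}$, and $y_n^{(1)}$. Put
\[
\Gamma(p,q):=\sum_{p\leq n<q}\gamma_n,
\]
an empty sum being zero. Two obstructions already occur on the real line.

\begin{prop}\label{prop:easy}
The parameters are not admissible if $\sum_n\gamma_n<\infty$, or if $\gamma_n\leq C\alpha_n$ for some $C$ and all $n$.
\end{prop}

\begin{proof}
Take $H=\mathbb R$, $T=\Id$, $f(x)=x^2/2$, and $x_0=x^{(1)}=1$. Then $X^\star=\{0\}$, $x_n\in[0,1]$, and $x_{n+1}\geq\alpha_n+(1-\alpha_n)x_n/(1+\gamma_n)$. In the first case, $x_n\geq\prod_k(1+\gamma_k)^{-1}>0$. In the second case, $x_n\geq\vartheta:=1/(1+C)$ by induction, since $\alpha_n+(1-\alpha_n-\gamma_n)\vartheta\geq\vartheta$.
\end{proof}

The remaining cases are covered by one infinite-dimensional construction.

\begin{thm}\label{thm:counter}
Suppose that one of the following holds:
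\begin{enumerate}
\item[{\em(a)}] $\sum_n\gamma_n=\infty$, $\liminf_nn^{-1/2}\Gamma(n,2n)<\infty$, and $\sum_n\alpha_n<\infty$;
\item[{\em(b)}] $\gamma_n=\gamma_0(n+1)^{-a}$ with $a\in[1/2,1)$, and $\alpha_nn\log n\to0$.
\end{enumerate}
Then there are a separable Hilbert space, a linear firmly nonexpansive mapping $T$, and a Lipschitz convex function $f$ with $X^\star=\{0\}$ that have the following property. The sequence generated by Algorithm \ref{algo:H} with $x_0=x^{(1)}=0$ is bounded and has a weak cluster point in $X\setminus X^\star$.
\end{thm}

The space will be the direct sum of the line $\Fix(T)$ and infinitely many blocks, which become active one after another. In each block, a very small term of $f$ slowly builds up a unit vector and then switches itself off. The mapping $T$ carries this vector into a region where $f$ pushes the iterate along $\Fix(T)$ by a fixed amount. The hypotheses ensure that the vector is not damped out on the way.

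\subsection{Proof of Theorem \ref{thm:counter}}
Note that $(\gamma_n)$ satisfies the first two conditions of (a) in case (b) as well. The next lemma supplies the transport. Its second case uses the averaged shift, a standard example (see, e.g., \cite[Example 5.2]{bkw}). The link between Krasnosel'ski\u\i-Mann iterates, Bernoulli sums, and the scale $n^{-1/2}$ is familiar from \cite{csv}.

\begin{lem}\label{lem:transport}
There is $L\geq1$ such that, for infinitely many $N$, one can find integers $N''>N'>N$, a separable Hilbert space $G$, a linear firmly nonexpansive mapping $A$ on $G$, an orthogonal projection $\Pi$ on $G$, and a unit vector $e\in G$ with the following properties, where $B:=t\Id+\tau A$.
\begin{enumerate}
\item[{\em(i)}] $\Pi e=0$ and $\|e-Ae\|\leq N^{-1/4}$.
\item[{\em(ii)}] $\|\Pi B^ne\|\leq1/8$ for $n\leq N$, and $\|\Pi B^ne\|\geq3/8$ for $N'\leq n\leq N''$.
\item[{\em(iii)}] $\Gamma(N,N'')\leq L$ and $\Gamma(N',N'')\geq1$.
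\item[{\em(iv)}] If $\Gamma(n,8n)\to\infty$, then $N''\leq16N$.
\end{enumerate}
\end{lem}

\begin{proof}
Given $N'$, let $N''$ be the least integer with $\Gamma(N',N'')\geq1$. For large $N'$, this sum is at most $2$. So for (iii) it suffices to bound $\Gamma(N,N')$.

{\em Case 1: $\liminf_n\Gamma(n,8n)<\infty$.} Take large $N$ from a sequence along which $\Gamma(N,8N)$ is bounded, and put $N'=8N$. Let $G=\mathbb R^2$, $A=\mathrm{diag}(1-1/(4\tau N),1)$, and $e=(1,1)/\sqrt2$. Let $\Pi$ be the projection onto $e^\perp$. Then (i) holds for large $N$, and
\[
\|\Pi B^ne\|=\frac12\left(1-\left(1-\frac1{4N}\right)^n\right).
\]
This is at most $1/8$ for $n\leq N$, and at least $(1-\exp(-2))/2>3/8$ for $n\geq8N$.

{\em Case 2: $\Gamma(n,8n)\to\infty$.} There are arbitrarily large integers $R$ with $\Gamma(R,2R)\leq C\sqrt R$. Put $p=\tau/2$, $k=\lceil8\sqrt R\rceil$, and $D=\lceil3k/p\rceil$. For large $R$, the interval $[R,2R)$ contains at least $R/(2D)$ disjoint blocks of $D$ consecutive integers. One of them, $[N,N')$, satisfies $\Gamma(N,N')\leq2CD/\sqrt R=O(1)$. Since $\Gamma(N',8N')\geq1$ for large $R$, we have $N''\leq8N'\leq16R\leq16N$.

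Let $G=\ell^2(\{1,2,\ldots\})$, let $S$ be the right shift, and let $A=(\Id+S)/2$. Let $e$ be $k^{-1/2}$ times the indicator of $\{1,\ldots,k\}$. Let $\Pi$ be the projection onto the coordinates larger than $J:=\lceil pN\rceil+2k$. Then $\Pi e=0$ and $\|e-Ae\|=(2k)^{-1/2}\leq N^{-1/4}$.

We have $B=(1-p)\Id+pS$. Hence $B^ne=\mathbb E[S^{Z_n}e]$, where $Z_n$ is binomial with parameters $n$ and $p$. For $n\leq N$, Chebyshev's inequality gives
\[
\|\Pi B^ne\|\leq\mathbb P(Z_n+k>J)\leq\mathbb P(Z_n-pn>k)\leq\frac n{4k^2}\leq\frac18.
\]
For $N'\leq n\leq N''$, put $s=\lceil pn\rceil$. Then $s\geq pN+3k\geq J$, so $S^se$ is a unit vector in the range of $\Pi$. Therefore
\[
\|\Pi B^ne\|\geq\langle S^se,B^ne\rangle=\mathbb E\left(1-\frac{|Z_n-s|}k\right)_+\geq1-\frac{\sqrt n/2+1}k\geq\frac58.\qedhere
\]
\end{proof}

\noindent{\bf Choice of the blocks.}
For each $N$ given by Lemma \ref{lem:transport}, put $l:=\lfloor N^{1/5}\rfloor$. For large $N$ we can choose $m<l$ such that, as $N\to\infty$,
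\[
m\to\infty,\qquad\frac{1+\Gamma(0,m)}{\Gamma(m,l)}\to0,\qquad\sum_{m\leq n<N''}\alpha_n\to0.
\]
In case (a), let $m\to\infty$ slowly enough. In case (b), take $m=\lfloor N^{1/6}\rfloor$; then $N''\leq16N$ by Lemma \ref{lem:transport}(iv), and $\sum_{n=m}^{16N}1/(n\log n)$ is bounded. Put $c:=6/(\tau\Gamma(m,l))$.

Let $\varepsilon_j:=10^{-3}2^{-j}$ for $j\geq1$, and let $M_1:=0$. Given $M_j$, take $N=N_j$ so large that $m\geq M_j$ and
\begin{align}\label{eq:small}
\max\Bigg\{3c\Big(1+\Gamma(0,m)+\sup_n\gamma_n\Big),\ \sup_{n\geq m}\gamma_n,\ \sum_{m\leq n<N''}\alpha_n,\ l\|e-Ae\|\Bigg\}\leq\varepsilon_j.
\end{align}
The objects associated with $N_j$ receive the subscript $j$. Put $\theta_j:=\varepsilon_j/N_j''$. Since $\gamma_n\to0$, we can choose $M_{j+1}>N_j''$ such that
\begin{align}\label{eq:Q}
Q_j(n):=3c_j\sum_{k<n}(1-\tau\theta_j)^{n-1-k}\gamma_k\leq\varepsilon_j\qquad(n\geq M_{j+1}).
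\end{align}
Indeed, $Q_j(n)\to0$ as $n\to\infty$. By \eqref{eq:small}, we also have $Q_j(n)\leq\varepsilon_j$ for $n\leq m_j$.

\medskip\noindent{\bf The problem.}
Let $H:=\mathbb R\oplus\bigoplus_{j\geq1}(G_j\oplus\mathbb R)$. Denote the first coordinate of $x\in H$ by $u$, and its component in the block $G_j\oplus\mathbb R$ by $[x]_j$. Let $T$ be the identity on the first coordinate, and let it act on block $j$ by
\[
T_j(v,s):=(1-\theta_j)(A_jv,s).
\]
Then $T$ is linear and firmly nonexpansive, and $\Fix(T)=\mathbb R\oplus\{0\}$. Let $\Pi$ be the orthogonal projection of $H$ that acts as $\Pi_j$ on each $G_j$ and as zero on all the copies of $\mathbb R$. With $\kappa:=1/(32L)$, define
\begin{align*}
\sigma(p,q)&:=(3-p-q)_++(6-q)_+,&
\varphi_j(v,s)&:=c_j\,\sigma(\langle e_j,v\rangle,s),\\
W(x)&:=\max\left\{u,\,-u,\,\|\Pi x\|-\tfrac14-u\right\},&
f(x)&:=\kappa W(x)+\sum_{j\geq1}\varphi_j([x]_j).
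\end{align*}
Each $\varphi_j$ is convex and $3c_j$-Lipschitz, $\varphi_j(0)=9c_j$, and $\sum_jc_j<\infty$. So $f$ is finite, convex, and Lipschitz. On $\Fix(T)$, it equals $\kappa|u|$ plus a constant. Hence $X^\star=\{0\}$.

The iteration is $x_{n+1}=(1-\alpha_n)(tx_n+\tau Ty_n)$ with $y_n=\Prox_{\gamma_nf}(x_n)$. Let $u_n$ and $\hat u_n$ be the first coordinates of $x_n$ and $y_n$. For a given $j$, write
\[
\xi_n=(v_n,s_n):=[x_n]_j,\qquad\eta_n=(\hat v_n,\hat s_n):=[y_n]_j.
\]
The third function in $W$ can be active only where $\|\Pi x\|\geq1/4$. By Proposition \ref{prop:facts}(i) and (iii),
\begin{align}\label{eq:opt}
u_n-\hat u_n=\gamma_n\kappa\nu_n,\qquad
\xi_n-\eta_n=\gamma_n\left(\kappa\mu_n(\Pi_j\hat v_n,0)+g_n\right),\quad g_n\in\partial\varphi_j(\eta_n).
\end{align}
Here $\nu_n\in[-1,1]$ and $\mu_n\geq0$ come from a subgradient of $W$ at $y_n$ and do not depend on $j$. They satisfy $\mu_n\|\Pi y_n\|\leq1$ and
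\begin{align}\label{eq:wall}
\mu_n=0\ \text{ if }\|\Pi y_n\|<\tfrac14,\qquad\nu_n=-1\ \text{ if }\|\Pi y_n\|>\tfrac14+2|\hat u_n|.
\end{align}

\begin{lem}\label{lem:bounded}
The sequence $(x_n)$ is bounded, and $|u_n|,|\hat u_n|\leq13$. For each $j$, we have $\|\xi_n\|,\|\eta_n\|\leq12$ and $\xi_n\to0$. Moreover,
\begin{align}\label{eq:near}
\|\eta_n-\xi_n\|\leq2\varepsilon_j,\qquad\big|\,\|\Pi y_n\|-\|\Pi_jv_n\|\,\big|\leq0.002\qquad(m_j\leq n\leq N_j'').
\end{align}
\end{lem}

\begin{proof}
Taking the inner product of \eqref{eq:opt} with $\eta_n$ gives $\|\eta_n\|\leq\|\xi_n\|+3c_j\gamma_n$. Thus $\|\xi_{n+1}\|\leq(1-\tau\theta_j)\|\xi_n\|+3c_j\gamma_n$, and so $\|\xi_n\|\leq Q_j(n)\to0$. By \eqref{eq:small} and \eqref{eq:Q},
\begin{align}\label{eq:idle}
\|\xi_n\|\leq\varepsilon_j,\quad\|\eta_n\|\leq2\varepsilon_j\qquad\text{for }n\notin(m_j,M_{j+1}).
\end{align}

The point $o:=(0,6)$ minimizes $\varphi_j$. By \eqref{eq:opt}, $\langle\xi_n-\eta_n,\eta_n-o\rangle\geq0$, and hence $\|\eta_n-o\|\leq\|\xi_n-o\|$. The closed ball with center $o$ and radius $6$ is convex, contains $0$, and is invariant under $(v,s)\mapsto(A_jv,s)$. By induction, it contains all $\xi_n$ and $\eta_n$. This gives the bound $12$.

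The intervals $(m_j,M_{j+1})$ are disjoint. So $\sum_j\|[x_n]_j\|$ and $\sum_j\|[y_n]_j\|$ are at most $13$, and in particular $\|\Pi y_n\|\leq13$. If $|\hat u_n|>13$, then $\nu_n$ is the sign of $\hat u_n$, and so $|\hat u_n|\leq|u_n|$. By induction, $|u_n|,|\hat u_n|\leq13$.

Finally, let $m_j\leq n\leq N_j''$. By \eqref{eq:opt} and \eqref{eq:small}, $\|\eta_n-\xi_n\|\leq\gamma_n(\kappa+3c_j)\leq2\varepsilon_j$. All other blocks satisfy \eqref{eq:idle} at time $n$, and $\sum_i2\varepsilon_i=0.002$. This proves \eqref{eq:near}.
\end{proof}

In the next two lemmas, $j$ is fixed and is omitted from $m,l,N,N',N'',c,\theta,A,B$, and $e$.

\begin{lem}\label{lem:load}
We have $\|\xi_l-(e,6)\|\leq23\varepsilon_j$.
\end{lem}

\begin{proof}
Define an auxiliary sequence in $\mathbb R^2$ by $(p_m,q_m)=(0,0)$ and
\[
(\hat p_n,\hat q_n)=\Prox_{\gamma_nc\sigma}(p_n,q_n),\qquad(p_{n+1},q_{n+1})=t(p_n,q_n)+\tau(\hat p_n,\hat q_n).
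\]
Then $\hat p_n=p_n+c\gamma_n\lambda_n$ and $\hat q_n=q_n+c\gamma_n(\lambda_n+\lambda_n')$ with $\lambda_n,\lambda_n'\in[0,1]$. Here $\lambda_n$ is $1$ if $\hat p_n+\hat q_n<3$ and $0$ if $\hat p_n+\hat q_n>3$. Likewise, $\lambda_n'$ is $1$ if $\hat q_n<6$ and $0$ if $\hat q_n>6$. Both coordinates are nonnegative and nondecreasing.

If $\lambda_n>0$, then $\hat q_n\leq3$, so $\lambda_n'=1$. Thus $\lambda_n'\geq\lambda_n$ always, and $\hat q_n\geq2\hat p_n$ by induction. The first coordinate can increase only when $3\hat p_n\leq\hat p_n+\hat q_n\leq3$, and the second only when $\hat q_n\leq6$. Hence $\hat p_n\leq1$ and $\hat q_n\leq6$ for all $n$.

Recall that $3c\gamma_n\leq\varepsilon_j$. If $q_l<6-\varepsilon_j$, then $\lambda_n'=1$ for $m\leq n<l$, and so $q_l\geq\tau c\Gamma(m,l)=6$. This is a contradiction, so $q_l\geq6-\varepsilon_j$. As long as $p_n+q_n<3-\varepsilon_j$, we have $\lambda_n=\lambda_n'=1$. So the first $n\leq l$ with $p_n+q_n\geq3-\varepsilon_j$ has $q_n=2p_n$, which gives $p_l\geq1-\varepsilon_j$. Therefore $\zeta_n:=(p_ne,q_n)$ satisfies $\|\zeta_l-(e,6)\|\leq2\varepsilon_j$.

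Now compare $\xi_n$ with $\zeta_n$. The point $\Prox_{\gamma_n\varphi_j}(\zeta_n)=(\hat p_ne,\hat q_n)$ has norm at most $7$, so $T_j$ moves it by at most $7\theta+\|e-Ae\|$. If $\mu_n=0$, then $\eta_n=\Prox_{\gamma_n\varphi_j}(\xi_n)$, and nonexpansivity gives
\[
\|\xi_{n+1}-\zeta_{n+1}\|\leq\|\xi_n-\zeta_n\|+12\alpha_n+7\theta+\|e-Ae\|.
\]
We have $\|\xi_m-\zeta_m\|\leq\varepsilon_j$ by \eqref{eq:idle}, and the error terms for $m\leq n<l$ add up to at most $20\varepsilon_j$. If $\|\xi_n-\zeta_n\|\leq21\varepsilon_j$, then $\|\Pi_jv_n\|\leq21\varepsilon_j$ because $\Pi_je=0$. In that case $\mu_n=0$ by \eqref{eq:near} and \eqref{eq:wall}. Induction on $n$ therefore gives $\|\xi_l-\zeta_l\|\leq21\varepsilon_j$.
\end{proof}

\begin{lem}\label{lem:hit}
We have $\|\Pi y_n\|\geq0.3$ for $N'\leq n\leq N''$.
\end{lem}

\begin{proof}
The function $\sigma$ is nonincreasing in its second argument, so $\hat s_n\geq s_n$. Hence $s_{n+1}\geq s_n-12(\alpha_n+\theta)$. By Lemma \ref{lem:load},
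\[
\hat s_n\geq s_n\geq6-47\varepsilon_j>5\qquad(l\leq n\leq N'').
\]
We show by induction that, for $l\leq n\leq N''$,
\begin{align}\label{eq:track}
\|v_n-B^ne\|\leq24\varepsilon_j+12\sum_{k=l}^{n-1}(\alpha_k+\theta)+\kappa\Gamma(N,n).
\end{align}
The right side is at most $48\varepsilon_j+1/32\leq1/16$. For $n=l$, the claim follows from Lemma \ref{lem:load} and $\|B^le-e\|\leq l\|Ae-e\|\leq\varepsilon_j$.

Assume \eqref{eq:track} for some $n<N''$. By \eqref{eq:near}, $\|\hat v_n\|\leq2$, so $\langle e,\hat v_n\rangle+\hat s_n>3$. Thus the $G_j$-component of $g_n$ vanishes. By \eqref{eq:opt}, $\|\hat v_n-v_n\|\leq\kappa\gamma_n$, and $\hat v_n=v_n$ if $\mu_n=0$. If $n<N$, then Lemma \ref{lem:transport}(ii) and \eqref{eq:near} give $\|\Pi y_n\|\leq\frac18+\frac1{16}+0.002<\frac14$, so $\mu_n=0$. Since
\[
\|v_{n+1}-Bv_n\|\leq12(\alpha_n+\theta)+\|\hat v_n-v_n\|
\]
and $\|B\|\leq1$, we obtain \eqref{eq:track} for $n+1$.

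For $N'\leq n\leq N''$, Lemma \ref{lem:transport}(ii), \eqref{eq:track}, and \eqref{eq:near} give $\|\Pi y_n\|\geq\frac38-\frac1{16}-0.002>0.3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
Suppose that $u_n\to0$. Then $\hat u_n\to0$ by \eqref{eq:opt}. For large $j$ and $N_j'\leq n<N_j''$, Lemma \ref{lem:hit} and \eqref{eq:wall} give $\nu_n=-1$. Hence
\[
u_{n+1}=(1-\alpha_n)(tu_n+\tau\hat u_n)\geq u_n+\tau\kappa\gamma_n-13\alpha_n.
\]
Summing over these $n$ and using Lemma \ref{lem:transport}(iii) and \eqref{eq:small}, we get
\[
u_{N_j''}-u_{N_j'}\geq\tau\kappa-13\varepsilon_j.
\]
This contradicts $u_n\to0$.

So the bounded sequence $(u_n)$ has a subsequence with a limit $u^*\neq0$. By Lemma \ref{lem:bounded}, $(x_n)$ is bounded and each of its block components tends to zero. The corresponding subsequence of $(x_n)$ therefore converges weakly to $(u^*,0)\in X\setminus X^\star$.
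\end{proof}

\section{Conclusion and future work}\label{sec:6}
For power-law step sizes, the range in which bounded iterates of the Halpern-type algorithm always have optimal weak cluster points is exactly \eqref{eq:region}. It strictly contains the range $a<b<1-a$ of \cite{iiduka}, and for $a<b<1$ boundedness need not be assumed. Without an anchor, the same guarantee holds for convex step sizes exactly when $n\gamma_n^2\to\infty$. Thus an anchor is unnecessary for exponents $a<1/2$ and necessary for $a\in[1/2,1)$.

Three questions are not settled here. The first is whether Assumption \ref{assum:bdd} can be removed in the part of \eqref{eq:region} where $b\geq1$. The second is to characterize admissibility for arbitrary sequences, for which Assumption \ref{assum:step} is only shown to be sufficient. The third is whether Theorem \ref{thm:KM}(i) extends to relaxation parameters that vary freely in a compact subinterval of $(0,1)$, as allowed in \cite[Theorem 4.1]{iiduka}.

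\end{document}
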